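# Condition numbers of the mixed least squares-total least squares problem: the choice of exact columns

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matrix $[A,b]\in R^{m\times(n+1)}$ of full column rank defines $2^n$ mixed least squares-total least squares (MTLS) problems, one for each set of columns of $A$ that are declared exact. We ask whether their condition numbers lie between those of the two extreme cases, least squares (LS) and total least squares (TLS). No choice improves the absolute normwise condition number of LS by more than a factor $\sqrt2$. TLS, however, is far from being the worst case. For independent standard Gaussian entries, with $m/n$ bounded and bounded away from $1$, the TLS condition number is $O(n^{2/3})$ in probability, whereas the largest MTLS condition number has exact order $n^{2/3}4^n$ in probability. More generally, among any $N$ prescribed choices, with $N$ exponential in $n$, the $j$-th largest has order $n^{2/3}(N/j)^2$ for $j=o(N)$. For rational data, deciding whether some choice is nongeneric is NP-hard.

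**Keywords** mixed least squares-total least squares; condition number; exact columns; genericity; Gaussian matrix.

## 1 Introduction

Let $Ax\approx b$ be an overdetermined system with $A\in R^{m\times n}$, and suppose throughout that $M=[A,b]$ has full column rank. Choose a set $S\subseteq\{1,\dots,n\}$ of columns that may contain errors, and regard the others as exact. The mixed least squares-total least squares (MTLS) problem [16] is
$$\min_{E,f}\|[E,f]\|_F\quad\text{subject to}\quad (A+E)x=b+f,\quad E_{S^c}=0, \tag{1.1}$$
where $E_{S^c}$ consists of the columns of $E$ outside $S$. The empty set gives least squares (LS), and the full set gives total least squares (TLS).

The sensitivity of TLS was first analysed by Golub and Van Loan [7]. Baboulin and Gratton [1] gave an SVD-based formula for its condition number, and Jia and Li [10] obtained sharp two-sided bounds. It is commonly stated that LS is better conditioned than TLS; see, e.g., [10, Section 1]. For MTLS, Zheng and Yang [18] derived condition numbers from the weighting method of Liu and Wang [13]. Liu, Zhang and Shen [14] found a closed formula for the derivative, and compact condition numbers, which contain LS and TLS as special cases. Zhang and Wang [17] and Meng [15] treated a scaled version of the problem.

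All these results keep $S$ fixed. But $S$ is a modelling decision, and the unified formula of [14] suggests a question: *as $S$ varies, does the conditioning of MTLS stay between that of LS and that of TLS?* To our knowledge this has not been studied.

In this paper we show that the lower comparison holds up to a factor $\sqrt2$, and holds exactly if the exact columns are left unperturbed (Theorem 1). The upper comparison fails exponentially for typical data. When $M$ is standard Gaussian and $m/n$ is bounded and bounded away from $1$, the worst choice has condition number of order $n^{2/3}4^n$ in probability (Theorem 3). This happens although the matrix $M$ is well conditioned and each choice fixed in advance gives $O(n^{2/3})$. Section 4 contains two examples, the second of which proves the NP-hardness statement.

We use the following notation. The 2-norm is $\|\cdot\|$, the Moore–Penrose inverse is $A^\dagger$, and $\preceq$ is the positive semidefinite order. The columns of $A$ and the entries of $y$ indexed by $S$ form $A_S$ and $y_S$. The diagonal matrix $W_S$ of order $n$ has ones in the positions $S$ and zeros elsewhere.

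Let $x(S)$ be the solution of (1.1), and let $K_S$ be its derivative with respect to ${\rm vec}([A,b])$. As in [14], the absolute and relative normwise condition numbers are
$$\kappa_S=\|K_S\|,\qquad \kappa_S^{\rm rel}=\frac{\kappa_S\|M\|_F}{\|x(S)\|}.$$
The derivative of $x(S)$ with respect to ${\rm vec}([A_T,b])$ alone is denoted by $K_{S|T}$. Thus $K_{S|S}$ describes perturbations that respect the exact columns, and $\|K_{S|S}\|\le\kappa_S$.

## 2 Estimates for a given choice of exact columns

Fix $S$ and put $k=|S|$, $W=W_S$ and $B=A^TA$. Let $\Pi$ be the orthogonal projector onto ${\rm range}(A_{S^c})^\perp$. For the LS problem write
$$\xi=A^\dagger b,\qquad r_0=A\xi-b,\qquad \rho=\|r_0\|.$$

We need two spectral decompositions. The first is the SVD
$$\Pi A_S=\sum_{i=1}^k\sqrt{\lambda_i}\,u_iw_i^T,\qquad \lambda_1\le\dots\le\lambda_k,$$
with which we set $\beta_i=u_i^Tb$. If $\hat w_i\in R^n$ is $w_i$ extended by zeros outside $S$, then
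$$A^Tu_i=\sqrt{\lambda_i}\,\hat w_i. \tag{2.1}$$
Since $u_i\in{\rm range}(A)$, this gives $\sqrt{\lambda_1}\ge\sigma_{\min}(A)$.

Second, let $\mu_0\le\dots\le\mu_k$ be the eigenvalues of $[A_S,b]^T\Pi[A_S,b]$, with orthonormal eigenvectors $v_0,\dots,v_k$. Let $\zeta_i$ be the last entry of $v_i$.

Set $\sigma^2=\mu_0$ and $P=B-\sigma^2W$. The choice $S$ is *generic* if $P$ is positive definite. The empty set is always generic, and for $S\ne\emptyset$ the condition means $\sigma^2<\lambda_1$. It holds whenever $\beta_1\neq0$. Indeed, if $\sigma^2=\lambda_1$, then $[w_1^T,0]^T$ is an eigenvector for $\mu_0$, and the last row of the eigenvalue equation gives $\beta_1=0$.

**Lemma 1** ([13]; [14, Lemma 1 and Theorem 1]). *Let $S$ be generic. Then $x=x(S)=P^{-1}A^Tb$ minimizes $\|Ay-b\|^2/(1+y^TWy)$. With $r=Ax-b$ and $\bar\gamma=1+x^TWx$,*
$$A^Tr=\sigma^2Wx,\qquad \|r\|^2=\sigma^2\bar\gamma,\qquad b^Tr=-\sigma^2. \tag{2.2}$$
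*With $H_0=I-2rr^T/\|r\|^2$, the first order change of the solution is*
$$\Delta x=-P^{-1}\big(A^TH_0(\Delta A\,x-\Delta b)+\Delta A^Tr\big).$$

For $y\in R^n$, the gradient of $y^TP\Delta x$ with respect to $[\Delta A,\Delta b]$ is therefore $[-H_0Ayx^T-ry^T,\ H_0Ay]$. Multiplying by the orthogonal matrix $H_0$ and using $H_0r=-r$, we obtain
$$\|K_{S|T}^TPy\|^2=\|Ay\|^2+\|(Ayx^T-ry^T)W_T\|_F^2. \tag{2.3}$$
For LS we have $A^Tr_0=0$, so
$$K_{\emptyset|T}K_{\emptyset|T}^T=(1+\xi^TW_T\xi)B^{-1}+\rho^2B^{-1}W_TB^{-1}. \tag{2.4}$$
With $\underline\lambda=\sigma_{\min}(A)^2$, this includes Gratton's formula [8]
$$\kappa_\emptyset^2=(1+\|\xi\|^2)/\underline\lambda+\rho^2/\underline\lambda^2. \tag{2.5}$$

**Theorem 1.** *For every generic $S$,*
$$\kappa_\emptyset\le\sqrt2\,\kappa_S\qquad\text{and}\qquad K_{\emptyset|S}K_{\emptyset|S}^T\preceq K_{S|S}K_{S|S}^T.$$

*Proof.* Let $y$ be a unit eigenvector for the smallest eigenvalue of $P$. Since $P\preceq B$, we have $\|Py\|\le\underline\lambda$. Put $Z=yx^T-(x-\xi)y^T$. From $r=r_0+A(x-\xi)$ we get
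$$\|Ayx^T-ry^T\|_F^2=\rho^2+\|AZ\|_F^2.$$
The symmetric part of $Z$ is $(y\xi^T+\xi y^T)/2$, whose squared Frobenius norm is at least $\|\xi\|^2/2$. Hence (2.3) gives
$$\underline\lambda^2\kappa_S^2\ge\underline\lambda+\rho^2+\underline\lambda\|\xi\|^2/2,$$
and the first assertion follows from (2.5).

For the second, note that $(x^TWy)^2\le\bar\gamma\,y^TWy$ for every $y$. By (2.2) and (2.3),
$$\|K_{S|S}^TPy\|^2=\bar\gamma\,y^T(B+\sigma^2W)y-2\sigma^2(x^TWy)^2\ge\bar\gamma\,y^TPy.$$
Applying $(I-\Omega)^{-1}\succeq I+\Omega$ to $\Omega=\sigma^2B^{-1/2}WB^{-1/2}$, we find
$$K_{S|S}K_{S|S}^T\succeq\bar\gamma P^{-1}\succeq\bar\gamma B^{-1}+\|r\|^2B^{-1}WB^{-1}.$$
Now $\|r\|\ge\rho$, while the minimality of $x$ gives $\|r\|^2/\bar\gamma\le\rho^2/(1+\xi^TW\xi)$. Thus $\bar\gamma\ge1+\xi^TW\xi$, and comparison with (2.4) completes the proof. ∎

**Remark 1.** When only $[A_S,b]$ is perturbed, every linear function of the MTLS solution is thus at least as sensitive as the same function of the LS solution. For TLS, the intermediate bound by $\bar\gamma P^{-1}$ can be read off from [10, Eq. (30)]. Example 1 below shows that $\sqrt2$ cannot be replaced by $1$.

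The next lemma is an MTLS counterpart of the upper bound in [10, Theorem 6].

**Lemma 2.** *Let $S\neq\emptyset$ be generic, $z=[x^T,-1]^T$ and $\chi=\|M\|\|M^\dagger\|$. Then $\|z\|\le\chi/|\zeta_0|$ and*
$$\frac{\kappa_S}{\|z\|}\le2\chi^2\|M\|\left(\frac2{\mu_1-\mu_0}+\frac1{|\zeta_0|}\Big(\sum_{i=1}^k\frac{\zeta_i^2}{(\mu_i-\mu_0)^2}\Big)^{1/2}\right).$$

*Proof.* By interlacing, $\mu_0<\lambda_1\le\mu_1$. Put $\tilde W={\rm diag}(W,1)$ and $L=M^TM-\sigma^2\tilde W$, so that $Lz=0$ by (2.2).

Let $J_0$ consist of the columns of $I_{n+1}$ indexed by $S^c$. Let $J\in R^{(n+1)\times(k+1)}$ have $I_{k+1}$ in the rows $S\cup\{n+1\}$ and $-A_{S^c}^\dagger[A_S,b]$ in the rows $S^c$. Then $MJ=\Pi[A_S,b]$, so $\|J\|\le\chi$. The matrix $[J_0,J]$ is nonsingular, and
$$J_0^TLJ_0=A_{S^c}^TA_{S^c},\qquad J_0^TLJ=0,\qquad J^TLJ=\sum_{i\ge1}(\mu_i-\mu_0)v_iv_i^T.$$
Therefore $z=-Jv_0/\zeta_0$, which proves the first bound.

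Define
$$X=J_0(A_{S^c}^TA_{S^c})^{-1}J_0^T+\sum_{i\ge1}\frac{Jv_iv_i^TJ^T}{\mu_i-\mu_0}.$$
We have $XLJ_0=J_0$ and $XLJ=J(I-v_0v_0^T)$, so the range of $XL-I$ is spanned by $z$. Also $X\tilde Wz=0$, because $\tilde WJ_0=0$ and $J^T\tilde WJ=I$.

Differentiate $Lz=0$ in a direction $\dot M$ and apply $X$. This determines $\dot z$ up to a multiple of $z$. The multiple is fixed by $e^T\dot z=0$, where $e$ is the last unit vector, and we get
$$\dot z=-(I+ze^T)X(M^T\dot M+\dot M^TM)z.$$
Hence $\kappa_S\le2\|M\|\|z\|(\|X\|+\|z\|\|Xe\|)$. Since $\mu_1-\mu_0\le\|M\|^2$,
$$\|X\|\le\|M^\dagger\|^2+\frac{\chi^2}{\mu_1-\mu_0}\le\frac{2\chi^2}{\mu_1-\mu_0}.$$
Finally $Xe=J\sum_{i\ge1}\zeta_iv_i/(\mu_i-\mu_0)$, and the second bound follows. ∎

**Lemma 3.** *Let $S\ne\emptyset$ be generic, let $\lambda_1$ be simple, and put*
$$F=\frac{\rho^2}{\lambda_1}-1-\sum_{i=2}^k\frac{\beta_i^2}{\lambda_i-\lambda_1}.$$
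*Then $F(\lambda_1-\sigma^2)\le\beta_1^2$. If $k\ge2$, then also*
$$\kappa_S\ge\|K_{S|S}\|\ge\frac{\sigma^2|\beta_2|}{(\lambda_1-\sigma^2)(\lambda_2-\sigma^2)}.$$

*Proof.* By (2.2), $r=\Pi r=\Pi A_Sx_S-\Pi b$ and $A_S^Tr=\sigma^2x_S$. Since $\Pi b=\sum_i\beta_iu_i-r_0$, solving in the singular bases gives
$$r=r_0+\sum_{i=1}^k\frac{\sigma^2\beta_i}{\lambda_i-\sigma^2}\,u_i.$$
The relation $b^Tr=-\sigma^2$ now becomes the secular equation (cf. [7])
$$\frac{\rho^2}{\sigma^2}=1+\sum_{i=1}^k\frac{\beta_i^2}{\lambda_i-\sigma^2}. \tag{2.6}$$
As $\sigma^2<\lambda_1$, it implies $\beta_1^2/(\lambda_1-\sigma^2)\ge F$.

Take $y_S=w_1$ and $y_{S^c}=-A_{S^c}^\dagger A_Sw_1$. Then $Ay=\sqrt{\lambda_1}u_1$, and $Py=(\lambda_1-\sigma^2)\hat w_1$ by (2.1). Thus (2.3) yields
$$(\lambda_1-\sigma^2)\|K_{S|S}\|\ge\|u_2^T(Ayx^T-ry^T)W\|=|u_2^Tr|=\frac{\sigma^2|\beta_2|}{\lambda_2-\sigma^2}.\qquad∎$$

## 3 Condition numbers for Gaussian data

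In this section the entries of $M$ are independent standard normal variables, $n$ is large, and
$$(1+\alpha)n\le m\le n/\alpha \tag{3.1}$$
for a fixed $\alpha\in(0,1/2)$. The letters $c,C$ denote positive constants that depend only on $\alpha$ and may change from line to line. Almost surely, for every nonempty $S$, the eigenvalues of Section 2 are simple and $\beta_1\ne0$. Hence all $2^n$ choices are generic.

By Lemma 3, a choice with $F>0$ is ill conditioned when $b$ is almost orthogonal to its vector $u_1$. Section 3.1 controls the spectral sums in Lemmas 2 and 3. Section 3.2 shows that among $N$ choices, $|u_1^Tb|$ becomes as small as a constant times $1/N$.

### 3.1 A single choice

Let $Y$ be a $(p+\nu)\times p$ standard Gaussian matrix, with $2\le p\le n+1$ and $\nu\in\{m-n-1,m-n\}$. Until the end of Lemma 4, $\lambda_1<\dots<\lambda_p$ denote the eigenvalues of $Y^TY$. Their joint density is proportional to
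$$\prod_i\lambda_i^{a}e^{-\lambda_i/2}\prod_{i<l}(\lambda_l-\lambda_i),\qquad a=\frac{\nu-1}2. \tag{3.2}$$
Up to signs, the eigenvector matrix is Haar distributed and independent of them. Put $\ell_0=\sqrt{p+\nu}-\sqrt p$, which is of order $\sqrt n$. We use three published facts.

- **(G1)** [4, Theorem II.13 and its proof] We have $\mathbb E\sqrt{\lambda_1}\ge\ell_0$ and $\mathbb E\sqrt{\lambda_p}\le\sqrt{p+\nu}+\sqrt p$. Each of $\sqrt{\lambda_1}$ and $\sqrt{\lambda_p}$ differs from its mean by more than $t$ with probability at most $2e^{-t^2/2}$.
- **(G2)** [9, Proposition 10.4] For $\nu\ge4$ and $t\ge1$, $\Pr\{\|Y^\dagger\|\ge et\sqrt{p+\nu}/(\nu+1)\}\le t^{-\nu-1}$. In particular $\mathbb E\lambda_1^{-2}\le Cn^{-2}$.
- **(G3)** [5, Theorem I.2.2] If $p/n$ is bounded away from $0$, the eigenvalues near $\ell_0^2$, rescaled by a factor of order $n^{-1/3}$, converge to the Airy point process. In particular $n^{-1/3}(\lambda_i-\ell_0^2)$ is bounded in probability for $i=1,2$. As this holds along every such sequence $p(n)$, it is uniform in $p\ge cn$.

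**Lemma 4.** *Let $V(t)=a/t-1/2$, and let*
$$G=\sum_{i\ge2}\frac1{\lambda_i-\lambda_1},\qquad H=\sum_{i\ge2}\frac1{(\lambda_i-\lambda_1)^2}.$$
*Then $\mathbb E|G-V(\lambda_1)|+\mathbb E\sqrt H\le Cn^{-1/3}$.*

*Proof.* We use the loop equation method [11, 3], with a spectral parameter that moves with $\lambda_1$. The density (3.2) vanishes on the boundary of its domain. For a bounded smooth vector field $\psi$ with derivatives $O(1/\lambda_1)$, integration by parts gives
$$\mathbb E\Big[\sum_i\partial_i\psi_i+\sum_i\psi_iV(\lambda_i)+\sum_{i<l}\frac{\psi_i-\psi_l}{\lambda_i-\lambda_l}\Big]=0. \tag{3.3}$$
The field $\psi=(1,0,\dots,0)$ yields
$$\mathbb EG=\mathbb EV(\lambda_1). \tag{3.4}$$

Next put
$$\varepsilon=n^{-2/3},\qquad t=(1-\varepsilon)\lambda_1,\qquad s=\sum_{i\ge1}\frac1{\lambda_i-t},\qquad h=\sum_{i\ge1}\frac1{(\lambda_i-t)^2}.$$
Take $\psi_i=\lambda_i/(\lambda_i-t)$, and note that $\psi_1$ is constant. The three sums in (3.3) are, in order,
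$$-th+\frac t{(\varepsilon\lambda_1)^2},\qquad tV(t)s-\frac p2,\qquad-\frac t2(s^2-h).$$
With $\phi(t)=tV(t)^2-p=a^2/t+t/4-a-p$, it follows that
$$\mathbb E\big[th+t(s-V(t))^2\big]=\mathbb E\phi(t)+2\,\mathbb E\frac t{(\varepsilon\lambda_1)^2}. \tag{3.5}$$
The last term is at most $Cn^{1/3}$ by (G2).

To bound $\mathbb E\phi(t)$, let $u=\sqrt{\lambda_1}$ and $\ell=\mathbb Eu\ge\ell_0$. The squared distance from the last column of $Y$ to the span of the others is at least $\lambda_1$ and has mean $\nu+1$. So $\ell^2\le\nu+1$. The function $\phi$ is convex, and
$$\phi(\ell_0^2)=\frac{(2\sqrt p\,\ell_0-1)^2}{4\ell_0^2}-p<0,\qquad\phi(\nu+1)=\frac1{\nu+1}-p<0.$$
Thus $\phi(\ell^2)<0$. By (G1), $\mathbb Eu^2=\ell^2+O(1)$. The identity
$$\frac1{u^2}=\frac1{\ell^2}-\frac{2(u-\ell)}{\ell^3}+\frac{(u-\ell)^2(2u+\ell)}{\ell^3u^2},$$
together with (G1), (G2) and the Cauchy–Schwarz inequality, gives $\mathbb Eu^{-2}=\ell^{-2}+O(n^{-2})$. Consequently
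$$\mathbb E\phi(t)=\phi(\ell^2)+O(1+\varepsilon n)\le Cn^{1/3}.$$

Since $\mathbb Et^{-1}\le C/n$, (3.5) and the Cauchy–Schwarz inequality now give
$$\mathbb E\sqrt h+\mathbb E|s-V(t)|\le Cn^{-1/3}.$$
Let $s'=s-1/(\varepsilon\lambda_1)=\sum_{i\ge2}(\lambda_i-t)^{-1}$. Both $1/(\varepsilon\lambda_1)$ and $|V(t)-V(\lambda_1)|$ have mean at most $Cn^{-1/3}$, so
$$\mathbb E|s'-V(\lambda_1)|\le Cn^{-1/3}.$$
Each term of $G$ exceeds the corresponding term of $s'$. By (3.4),
$$\mathbb E|G-s'|=\mathbb E\big(V(\lambda_1)-s'\big)\le Cn^{-1/3}.$$
This proves the bound on $G$. The bound on $H$ follows from the triangle inequality $\sqrt H\le\sqrt h+(G-s')$. ∎

We return to the notation of Section 2. Let $\mathcal E$ be the event
$$c\sqrt n\le\sigma_{\min}(M)\le\|M\|\le C\sqrt n,\qquad\|A\xi\|\ge\sqrt n/2.$$
By (G1), and because $\|A\xi\|^2$ is chi-square with $n$ degrees of freedom, the constants can be chosen so that $\Pr(\mathcal E)\to1$. On $\mathcal E$, the relations $Px=B\xi$ and $\|P\|\le\|B\|$ imply $\|x(S)\|\ge c$ for every $S$. Moreover $\|M\|_F$ is of order $n$, so
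$$c\,n\kappa_S\le\kappa_S^{\rm rel}\|x(S)\|\le C\,n\kappa_S\qquad\text{on }\mathcal E. \tag{3.6}$$

**Theorem 2.** *Let $M$ be standard Gaussian, let (3.1) hold, and let $n$ be large. For every $S$ and every $t>0$,*
$$\Pr\big(\mathcal E\cap\{\|x(S)\|>n^{1/2}t\ \text{ or }\ \kappa_S^{\rm rel}>n^{7/6}t\}\big)\le C/t.$$
*In particular $\kappa_S=O(n^{2/3})$ in probability for each prescribed $S$, including TLS.*

*Proof.* We may assume that $t$ exceeds a large constant. If $S=\emptyset$, the event is then empty by (2.5).

Otherwise, condition on $A_{S^c}$. In an orthonormal basis of ${\rm range}(\Pi)$, the matrix $\Pi[A_S,b]$ is standard Gaussian with $p=k+1$ and $\nu=m-n-1$. We may therefore write $|\zeta_i|=|g_i|/\|g\|$, where $g$ is a standard Gaussian vector independent of the $\mu_i$. Put
$$U_1=\Big(\sum_{i\ge1}g_i^2\Big)^{1/2},\qquad U_2=\Big(\sum_{i\ge1}\frac{g_i^2}{(\mu_i-\mu_0)^2}\Big)^{1/2}.$$
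On $\mathcal E$ we have $\|z\|\le C\|x\|$, and Lemma 2 gives
$$\|x(S)\|\le C\Big(1+\frac{U_1}{|g_0|}\Big),\qquad\kappa_S^{\rm rel}\le Cn^{3/2}\Big(\frac1{\mu_1-\mu_0}+\frac{U_2}{|g_0|}\Big).$$
Here $\mathbb EU_1\le\sqrt n$. By Lemma 4, both $U_2$ and $1/(\mu_1-\mu_0)$ have mean at most $Cn^{-1/3}$. For any $U\ge0$ independent of $g_0$, we have $\Pr\{U/|g_0|>s\}\le\mathbb EU/s$. This and Markov's inequality prove the tail bound. The last assertion follows from (3.6). ∎

### 3.2 The worst choices

We count small inner products by the second moment method, as is done for number partitioning [12]. That method alone would give only a probability bounded away from zero, since we do not know that the vectors $u_1$ of different choices are nearly orthogonal. We remove their correlation by conditioning on a few directions, in the spirit of correlation rounding [2].

**Lemma 5.** *For all $\Delta,\delta\in(0,1)$ there exist $\theta,\tau>0$ with the following property. Let $y_1,\dots,y_N$ be unit vectors in $R^m$, let $q_{il}=y_i^Ty_l$, and let $0<\epsilon\le1$. Suppose that*
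$$\mathcal I:=\frac1{N^2}\sum_{(i,l):\ |q_{il}|>1-\Delta}\min\{\epsilon^{-1},(1-q_{il}^2)^{-1/2}\}\le\tau,$$
*where the pairs with $i=l$ are included. If $b$ is standard Gaussian, then with probability at least $1-\delta$ there are at least $\theta N\epsilon$ indices with $|y_i^Tb|\le\epsilon$.*

*Proof.* Let $f(b)$ be the number of such indices divided by $N\epsilon$. For standard normal variables $g,g'$ with correlation $q$, put $\Psi(q)=\epsilon^{-2}\Pr\{|g|\le\epsilon,|g'|\le\epsilon\}$. Bounding the normal densities gives
$$\Psi(q)\le\min\{\epsilon^{-1},(1-q^2)^{-1/2}\}.$$
The joint density is smooth in $q$, so $\Psi$ is Lipschitz on $|q|\le1-\Delta/2$, uniformly in $\epsilon$. Therefore
$$\Psi(q)-\Psi(q')\le C_\Delta|q-q'|\qquad(|q|\le1-\Delta,\ |q'|\le1). \tag{3.7}$$
When $|q-q'|>\Delta/2$, this follows simply from $\Psi(q)\le\Delta^{-1/2}$.

The matrix $\Sigma=N^{-1}\sum_iy_iy_i^T$ has trace $1$. Given $\eta>0$, let $Q$ be its spectral projector for the eigenvalues above $\eta$, so that ${\rm rank}\,Q\le1/\eta$. Put $\bar f=\mathbb E[f\mid Qb]$.

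If $b'$ is obtained from $b$ by resampling $(I-Q)b$, then $\mathbb E\bar f^2=\mathbb E[f(b)f(b')]$. The correlation of $y_i^Tb$ and $y_l^Tb'$ is $y_i^TQy_l$. Hence, by (3.7) and the Cauchy–Schwarz inequality,
$$\mathbb E(f-\bar f)^2=\frac1{N^2}\sum_{i,l}\big(\Psi(q_{il})-\Psi(y_i^TQy_l)\big)\le\tau+C_\Delta\|(I-Q)\Sigma\|_F\le\tau+C_\Delta\sqrt\eta. \tag{3.8}$$

We next bound $\bar f$ from below by a constant that does not depend on $\eta$. Put $s=\sqrt\Delta/4$, and cover the unit ball of ${\rm range}(Q)$ by at most $(3/s)^{1/\eta}$ balls of radius $s$. Consider the indices with $\|(I-Q)y_i\|\le s$. If two of them have $Qy_i$ and $Qy_l$ in the same ball, then $\|y_i-y_l\|\le4s$, so $q_{il}\ge1-\Delta/2$. Every term of the sum defining $\mathcal I$ is at least $1$, so each ball accounts for at most $\sqrt\tau N$ indices. There are thus at most $N/4$ such indices, provided that
$$(3/s)^{1/\eta}\sqrt\tau\le1/4. \tag{3.9}$$

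With probability at least $1-\delta/2$ we have $N^{-1}\sum_i(y_i^TQb)^2\le2/\delta$. In that case at most $N/4$ indices satisfy $|y_i^TQb|>\sqrt{8/\delta}$. At least $N/2$ indices belong to neither group. For each of them, the conditional law of $y_i^Tb$ is normal, with mean at most $\sqrt{8/\delta}$ in modulus and standard deviation in $[s,1]$. Its density on $[-1,1]$ is at least some $2\theta>0$ that depends only on $\Delta$ and $\delta$. Thus $\bar f\ge2\theta$.

Choose first $\eta$ and then $\tau$ so that $\tau+C_\Delta\sqrt\eta\le\delta\theta^2/2$ and (3.9) holds. By (3.8) and Chebyshev's inequality, $f\ge\theta$ with probability at least $1-\delta$. ∎

We write $X_n\asymp_Pa_n$ if, for every $\delta>0$, there is an $R$ such that $\Pr\{a_n/R\le X_n\le Ra_n\}\ge1-\delta$ for all large $n$. The $j$-th largest member of a finite family of numbers is denoted by $\max^{(j)}$.

**Theorem 3.** *Let $M$ be standard Gaussian and let (3.1) hold. Let $\mathcal F$ be a deterministic family of $N\ge e^{\alpha n}$ distinct subsets of $\{1,\dots,n\}$, and let $1\le j=o(N)$. Then*
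$$\operatorname*{max^{(j)}}_{S\in\mathcal F}\kappa_S\asymp_Pn^{2/3}\Big(\frac Nj\Big)^2,\qquad\operatorname*{max^{(j)}}_{S\in\mathcal F}\kappa_S^{\rm rel}\asymp_Pn^{7/6}\frac Nj,\qquad\operatorname*{max^{(j)}}_{S\in\mathcal F}\|x(S)\|\asymp_Pn^{1/2}\frac Nj.$$
*In particular, over all choices of exact columns,*
$$\max_S\kappa_S\asymp_Pn^{2/3}4^n,\qquad\max_S\kappa_S^{\rm rel}\asymp_Pn^{7/6}2^n.$$

*Proof.* Fix $\delta\in(0,1)$ and let $n$ be large.

*Step 1: upper bounds.* Call $S\in\mathcal F$ *exceptional* if $\|x(S)\|>R_1n^{1/2}N/j$ or $\kappa_S^{\rm rel}>R_1n^{7/6}N/j$. By Theorem 2, the expected number of exceptional sets, counted on $\mathcal E$, is at most $Cj/R_1$. For large $R_1$ it follows that, with probability at least $1-\delta$, the event $\mathcal E$ holds and fewer than $j$ sets are exceptional. With (3.6), this gives the three upper bounds.

*Step 2: separation of the singular vectors.* Choose $\alpha'>0$ so that the number of subsets with at most $2\alpha'n$ elements is at most $e^{\alpha n/2}$. The family $\mathcal F'=\{S\in\mathcal F:|S|>\alpha'n\}$ then has $N'\ge N/2$ members.

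We shall apply Lemma 5, conditionally on $A$, to the vectors $u_1(S)$, $S\in\mathcal F'$, which depend on $A$ only. Let $\epsilon=\Lambda j/N'$, with a constant $\Lambda\ge1$ to be chosen. Then $2^{-n}\le\epsilon=o(1)$. Fix a constant $\chi_0$ such that the event $\mathcal E_A=\{\|A\|\|A^\dagger\|\le\chi_0\}$ contains $\mathcal E$, and put $\Delta=\alpha'/(4\chi_0^2)$.

Take distinct $S,T\in\mathcal F'$, labelled so that $d=|S\setminus T|\ge|T\setminus S|$. Put $q=u_1(S)^Tu_1(T)$, and let $\omega$ be the norm of the part of $\hat w_1(S)$ indexed by $S\setminus T$. By (2.1), $A^Tu_1(T)$ vanishes on $S\setminus T$. Therefore
$$\|A\|\sqrt{1-q^2}\ge\|A^T(u_1(S)-q\,u_1(T))\|\ge\sigma_{\min}(A)\,\omega,$$
so that
$$\sqrt{1-q^2}\ge\omega/\chi_0\qquad\text{on }\mathcal E_A. \tag{3.10}$$
Up to sign, $w_1(S)$ is uniformly distributed on the unit sphere of $R^k$, where $k=|S|$. Hence $\omega^2$ has the beta distribution with parameters $d/2$ and $(k-d)/2$, and equals $1$ if $d=k$. We split $\mathbb E[\mathcal I;\mathcal E_A]$ into three parts.

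(a) The diagonal pairs contribute at most $1/(N'\epsilon)\le1/\Lambda$.

(b) Pairs with $1\le d\le\alpha'n$ have a symmetric difference of size at most $2\alpha'n$. They form a fraction at most $2e^{-\alpha n/2}$ of all pairs. Since $\Pr\{\omega\le t\}\le C\sqrt n\,t$, each of them satisfies
$$\mathbb E\min\{\epsilon^{-1},\chi_0/\omega\}\le1+C\sqrt n\log(1/\epsilon)\le Cn^{3/2}.$$
Their total contribution is $o(1)$.

(c) Let $d>\alpha'n$. By (3.10), the pair occurs in $\mathcal I$ only if $\omega^2<\alpha'/2$. This has probability $O(1/n)$, because $\omega^2$ has mean $d/k>\alpha'$ and variance $O(1/n)$. Also $\mathbb E\omega^{-2}=(k-2)/(d-2)\le C$. By the Cauchy–Schwarz inequality, these pairs contribute $O(n^{-1/2})$.

Thus $\mathbb E[\mathcal I;\mathcal E_A]\le1/\Lambda+o(1)$. Take $\theta,\tau$ from Lemma 5 and set $\Lambda=\max\{1,\,2/(\delta\tau),\,4/\theta\}$. Then $\Pr\{\mathcal I>\tau\}\le\delta$. Call $S$ a *hit* if $|\beta_1(S)|\le\epsilon$. By Lemma 5, with probability at least $1-2\delta$ there are at least $\theta\Lambda j$ hits in $\mathcal F'$.

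*Step 3: many hits are ill conditioned.* Fix $S\in\mathcal F'$. The eigenvalues $\lambda_i$ have the law (3.2) with $p=k$ and $\nu=m-n$. Given $A$, the $\beta_i$ are independent standard normal variables, and $\rho^2$ is an independent chi-square variable with $\nu$ degrees of freedom. Hence
$$\mathbb E\frac{|\rho^2-\nu|}{\lambda_1}\le Cn^{-1/2},\qquad\mathbb E\Big|\sum_{i\ge2}\frac{\beta_i^2-1}{\lambda_i-\lambda_1}\Big|\le\mathbb E\sqrt{2H}.$$
By Lemma 4 and then (G3), uniformly in $S\in\mathcal F'$,
$$F=\frac\nu{\lambda_1}-1-V(\lambda_1)+o_P(1)=\frac{\nu-\ell_0^2}{2\ell_0^2}+o_P(1)=\frac{\sqrt k}{\ell_0}+o_P(1),$$
where $o_P(1)$ tends to zero in probability. The ratio $\sqrt k/\ell_0$ is bounded away from zero.

Call $S$ *regular* if
$$F\ge c_1,\qquad\lambda_1\ge c_1n,\qquad\lambda_2-\lambda_1\le R_2n^{1/3},\qquad|\beta_2|\ge1/R_2.$$
By the estimate for $F$ and by (G3), we can fix $c_1$ and $R_2$ so that each $S\in\mathcal F'$ is irregular with probability at most $\delta\theta/2$.

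Regularity of $S$ is independent of $\beta_1(S)$, and $S$ is a hit with probability at most $\epsilon$. The expected number of irregular hits is therefore at most $\delta\theta\Lambda j/2$. By Markov's inequality and Step 2, with probability at least $1-3\delta$ there are at least $\theta\Lambda j/2\ge2j$ regular hits.

For a regular hit, Lemma 3 gives $\lambda_1-\sigma^2\le\epsilon^2/c_1\le1$, and then
$$\kappa_S\ge\|K_{S|S}\|\ge\frac{c_1(c_1n-1)}{R_2\,\epsilon^2(R_2n^{1/3}+1)}\ge c_\delta\,n^{2/3}\Big(\frac Nj\Big)^2, \tag{3.11}$$
where $c_\delta>0$ depends only on $\alpha$ and $\delta$. This is the first lower bound.

*Step 4: the other lower bounds.* With probability at least $1-4\delta$, the conclusions of Steps 1 and 3 both hold. At least $j$ sets then satisfy (3.11) and are not exceptional. For each of them, (3.6) bounds the product $\kappa_S^{\rm rel}\|x(S)\|$ from below by a constant times $n^{5/3}(N/j)^2$. Dividing by the upper bound for either factor gives the asserted lower bound for the other. ∎

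**Remark 2.** The number of exact columns can be prescribed. If it is $n_1$, with $n_1/n$ bounded away from $0$ and $1$, then the largest condition number is $\asymp_Pn^{2/3}\binom n{n_1}^2$. By (3.11), the statements about $\kappa_S$ in Theorem 3 also hold for $\|K_{S|S}\|$, so they do not depend on perturbing the exact columns. At the other extreme, Theorem 1 and (2.5) give $\min_S\kappa_S\asymp_Pn^{-1/2}$.

**Remark 3.** The lower bounds for $\kappa_S$ and $\|x(S)\|$ also apply to models that contain a signal and $n$ irrelevant regressors. Let $A=[A_0,A']$ and $b=A_0x_0+g$, where $A_0\in R^{(m+n_0)\times n_0}$ is any fixed exact block of full column rank, $x_0$ is fixed, and $[A',g]$ is standard Gaussian with $n+1$ columns. Let $S$ range over the sets of columns of $A'$. If the columns of $Q_0$ form an orthonormal basis of ${\rm range}(A_0)^\perp$, then the coefficients of $A'$ solve the MTLS problem for $Q_0^T[A',g]$. Theorem 3 applies to this matrix.

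A small residual, on the other hand, excludes near-nongenericity. We always have $\sigma\le\rho$. So if $\rho<\sigma_{\min}(A)$, then $P\succeq(\sigma_{\min}(A)^2-\rho^2)I$ for all $S$ at once.

## 4 Examples

**Example 1.** MTLS can be strictly better conditioned than LS. Take $S=\{3\}$ and
$$A=\begin{bmatrix}1/2&0&0\\0&1&1\\0&0&1\\0&0&0\end{bmatrix},\qquad b=\begin{bmatrix}0\\3\\1\\\rho\end{bmatrix}$$
with small $\rho>0$. Then $\xi=[0,2,1]^T$, and (2.5) gives $\kappa_\emptyset^2=24+16\rho^2$.

Here $\lambda_1=\beta_1^2=1$, so $\sigma^2=\rho^2/2+O(\rho^4)$ by (2.6). With $h=\sigma^2/(1-\sigma^2)$ we have $x=[0,2-h,1+h]^T$ and $\|r\|^2=\rho^2+h^2$. By (2.3), $K_SK_S^T$ is block diagonal. Its first block is the scalar $4(1+\|x\|^2)+16\|r\|^2$. The norm of the other block tends to $3(3+\sqrt5)<24$ as $\rho\to0$. Hence, for small $\rho$,
$$\kappa_S^2=24+12\rho^2+O(\rho^4)<\kappa_\emptyset^2.$$

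**Example 2.** The nongeneric choices can encode a subset sum problem. Let $\xi$ be a nonzero integer vector, let $1_n$ be the vector of ones, and put
$$A=\begin{bmatrix}(I_n+1_n1_n^T)^{-1}\\0\end{bmatrix}\in R^{(n+1)\times n},\qquad b=A\xi+\rho\,e_{n+1},\qquad\rho=\sum_i|\xi_i|.$$
For $S\neq\emptyset$, the inverse of $A_S^T\Pi A_S$ is the principal submatrix of $B^{-1}=I_n+(n+2)1_n1_n^T$ indexed by $S$. Thus
$$\lambda_1=\frac1{1+(n+2)k}\le\frac14,\qquad w_1=\frac{1_k}{\sqrt k},\qquad\lambda_2=\dots=\lambda_k=1.$$
By (2.1), $\beta_i=\sqrt{\lambda_i}\,w_i^T\xi_S$, so $F\ge4\rho^2-1-\frac43\rho^2>0$. Lemma 3 then shows that a generic $S$ must have $\beta_1\ne0$, and the converse was noted in Section 2. Therefore
$$S\text{ is nongeneric}\iff S\ne\emptyset\ \text{ and }\ \sum_{i\in S}\xi_i=0.$$

Deciding whether a list of integers has a nonempty sublist with sum zero is a form of the NP-complete subset sum problem [6]. Lists with total sum zero are trivial instances and may be excluded. Hence *it is NP-hard to decide, for rational $[A,b]$, whether some choice of exact columns is nongeneric, even when the TLS problem is generic.*

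## 5 Conclusion

One derivative formula covers LS, MTLS and TLS, but the MTLS condition numbers do not interpolate between the two extreme cases. LS is the best conditioned choice up to a factor $\sqrt2$. For Gaussian data satisfying (3.1), the absolute condition numbers range in order from $n^{-1/2}$ to $n^{2/3}4^n$, while that of TLS is only $O(n^{2/3})$. A moderate TLS condition number therefore gives no assurance once some columns are declared exact.

Theorem 3 determines orders of magnitude, not limit laws. The limit laws, the case of non-Gaussian entries, and the best constant in the first inequality of Theorem 1 remain open.
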